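# MINIMUM-COST STAR MATCHINGS FOR QUASI-CONVEX TOURS WITH ANY NUMBER OF COLORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we are given $n$ nodes in each of $k$ colors, and $m$ circularly ordered hubs with integer capacities. A star joins one node of each color to a common hub. The objective is to cover the nodes by $n$ stars of least total cost. This is a form of the $k$-dimensional assignment problem, and in general it is NP-hard for $k=3$.

We prove that if each color forms a quasi-convex tour with the hubs, then the linear programming relaxation has an integral optimum. The problem is then solvable in time polynomial in $k$, $n$, and $m$. This covers nondecreasing concave costs on a line or circle, and Euclidean distance on a convex polygon. The proof needs only that the costs of two like-colored nodes differ by a cyclically unimodal function of the hub. Conversely, any two nodes violating this condition belong to a three-color instance, otherwise quasi-convex, with no integral optimum.

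If the costs are distances in given planar networks, with the hubs on the outer boundary and polynomially bounded integer lengths, the running time is almost linear in the size of the networks.

As an application, a consensus of any number of equally long binary strings under the Buss–Yianilos distance can be found with polynomially many arithmetic operations. With three letters and square-root costs, the problem is NP-hard.

**Key words.** multidimensional assignment, quasi-convex tour, concave cost, Wasserstein barycenter, multimodularity, consensus string

**AMS subject classifications.** 05C70, 68Q25, 90C27, 90C35

## 1. Introduction.

Buss and Yianilos [6], extending work of Marcotte and Suri [17], showed that a balanced quasi-convex tour of red and blue nodes can be matched optimally in near-linear time. They used this to compare two strings. We ask what survives when there are three or more colors, or three or more strings. We review the earlier work first, and then give our definitions and results.

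With three colors, geometry usually does not help. Spieksma and Woeginger [22] proved that it is NP-hard to partition points in the plane into three-colored triangles of least total perimeter. Borgwardt and Patterson [4] proved the same when each triple pays its squared distances to a freely chosen center. Bandelt, Crama, and Spieksma [2] studied approximation algorithms for such problems, including the star costs considered here.

The natural relaxation is the "matching for teams" problem of Carlier and Ekeland [7], which includes the computation of Wasserstein barycenters. Whether it has an integral optimum is the discrete form of the question whether a multimarginal transport problem has a Monge solution. Counterexamples were given by Friesecke [12], and by Emami and Pass [10] for three sets of three points in the plane.

The classical positive result concerns Monge arrays, for which it is optimal to group the $i$th nodes of all colors [3]. This covers convex costs on a line. Quasi-convex tours are strictly more general [6], and their optimal matchings depend on the actual costs.

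In the work closest to ours, Polyakovskiy, Spieksma, and Woeginger [20] use dynamic programming to partition an *uncolored* quasi-convex tour (a Kalmanson matrix) into triples. With colors, a crossing-free solution may not exist: if three colors occupy three disjoint arcs, then any two three-colored triples interleave. We know of no earlier polynomial algorithm for our problem, even for three colors on a line with cost $\sqrt{|x-y|}$.

Let the *hubs* be $1,\dots,m$, in circular order. Hub $j$ has an integer capacity $u_j$ with $0\le u_j\le n$, and $\sum_j u_j\ge n$. The *colors* are disjoint sets $X_1,\dots,X_k$ of $n$ nodes each. Joining node $x$ to hub $j$ has a real cost $c(x,j)$. We put $N=kn+m$.

DEFINITION 1.1. *A* star *consists of a hub and one node of each color, and its cost is the sum of its $k$ edge costs. A* star matching *is a set of $n$ stars that uses every node once and every hub $j$ at most $u_j$ times.*

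The *relaxation* is to minimize $\sum_{x,j}c(x,j)p(x,j)$ subject to

$$p\ge0,\qquad \sum_j p(x,j)=1\ \text{ for all }x,\qquad \sum_{x\in X_t}p(x,j)=z_j\le u_j\ \text{ for all }t,j. \tag{1.1}$$

An integral solution gives a star matching, since the nodes sent to one hub may be grouped into stars arbitrarily.

DEFINITION 1.2 (see [6]). *A color* forms a quasi-convex tour with the hubs *if its nodes can be inserted into the circular order of the hubs so that*

$$c(x,j')+c(y,j)\le c(x,j)+c(y,j') \tag{1.2}$$

*whenever nodes $x,y$ and hubs $j,j'$ occur in the circular order $x,y,j,j'$.*

DEFINITION 1.3. *A function $g$ on the hubs is* cyclically unimodal *if*

$$\max\{g(j_1),g(j_3)\}\ge\min\{g(j_2),g(j_4)\} \tag{1.3}$$

*for all distinct $j_1,j_2,j_3,j_4$ in circular order. A color is* hub-convex *if $c(x,\cdot)-c(y,\cdot)$ is cyclically unimodal for any two of its nodes $x,y$.*

By Lemma 2.1, a color that forms a quasi-convex tour with the hubs is hub-convex. The colors are hub-convex in all of the following examples.

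1. Nodes and hubs lie on a line or circle, and the cost is a nondecreasing concave function of arclength. These are quasi-convex tours [6]. By concavity, a best center for a star is found at one of its members. So placing a hub of capacity $n$ at every node solves the problem with unrestricted centers.

2. The hubs lie on the boundary of a convex plane region, the nodes lie anywhere in the region, and the cost is Euclidean distance.

3. Each color has a *planar network*. This is a connected directed graph with nonnegative arc lengths, drawn without crossings in a disk, with the hubs as distinct vertices in order on the boundary. The nodes sit at arbitrary vertices, and the costs are shortest-path distances, assumed finite.

4. The hubs lie on a line in $\mathbb R^d$, the nodes lie anywhere, and the cost is Euclidean distance. Rotating each node about the line into a fixed half-plane gives example 2.

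5. The hubs are in convex position, the nodes lie anywhere in the plane, and the cost is squared Euclidean distance. Here $g$ is affine, and (1.3) follows by evaluating it where the segments $j_1j_3$ and $j_2j_4$ meet.

MAIN THEOREM 1.4. *Suppose every color is hub-convex.*

(i) *The relaxation has an integral optimum. More precisely, let $z$ belong to any optimal solution of* (1.1)*, and let $G_j=z_1+\dots+z_j$. Then some integral optimum uses each hub $j$ exactly $\lfloor G_j\rfloor-\lfloor G_{j-1}\rfloor$ times.*

(ii) *A minimum-cost star matching can be found with a number of arithmetic operations polynomial in $k$, $n$, and $m$.*

No further color can be admitted alongside the quasi-convex ones.

MAIN THEOREM 1.5. *Let a color consist of two nodes, and suppose it is not hub-convex. Then there are capacities and two more colors, each forming a quasi-convex tour with the hubs, for which the relaxation has no integral optimum.*

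Faster algorithms are available when the costs have more structure. A *metric tour* is a sequence of sites with a symmetric cost $d\ge0$ such that $d(i,i)=0$ and

$$\max\{d(i,j)+d(r,s),\ d(i,s)+d(j,r)\}\le d(i,r)+d(j,s)\qquad(i\le j\le r\le s). \tag{1.4}$$

This is a nonbipartite quasi-convex tour that obeys the triangle inequality.

MAIN THEOREM 1.6. *In each case below, a minimum-cost star matching can be found deterministically within the stated time. Lengths, distances, positions, and coefficients are assumed to be integers of polynomial magnitude.*

(i) *If planar networks are given, the time is $E^{1+o(1)}$, where $E$ is $N$ plus the total number of their vertices and arcs.*

(ii) *If all nodes and hubs lie at sites of one metric tour, the time is $(kN^2)^{1+o(1)}$.*

(iii) *In example 1, if the cost function $f$ is a minimum of $q$ affine functions with nonnegative coefficients and $f(0)=0$, the time is $(kqN)^{1+o(1)}$.*

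*For any nondecreasing concave $f$ with $f(0)=0$ that can be evaluated in constant time, example 1 with such positions can be solved within a factor $1+\epsilon$ in time $(kN/\epsilon)^{1+o(1)}$, for $0<\epsilon\le1$.*

We do not know a near-linear exact algorithm for general quasi-convex tours. Section 4 shows that six colors already encode the minimum cut problem. Section 5 treats consensus strings.

*Remark.* Several ingredients have earlier sources. Our Lemma 2.3 says that matching cost is multimodular in the hub multiplicities, and rounding partial sums with a common shift is standard for such functions [14, 18]. The odd–even splitting in Lemma 2.2 is the sorting operation used for alcoved polytopes [16]. That lemma is a min-plus analogue of an inequality of Skandera [21] for minors of totally nonnegative matrices. Its parity step appears in [6, 17]. Limits on the sign changes of row differences have been used in uncapacitated plant location [1].

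## 2. Reductions and rounding lemmas.

**2.1. Reduction to hub multiplicities.** We first check the hypothesis of Main Theorem 1.4 in the cases claimed above.

LEMMA 2.1. *A color is hub-convex if it forms a quasi-convex tour with the hubs, or if it is as in example 2 or 3.*

*Proof.* Let $g=c(x,\cdot)-c(y,\cdot)$. In a quasi-convex tour, (1.2) says that $g$ is nonincreasing on the arc from $y$ to $x$. With $x$ and $y$ exchanged, it says that $g$ is nondecreasing on the arc from $x$ to $y$. So every set $\{g\ge\tau\}$ is an arc, and (1.3) follows.

In examples 2 and 3, shortest paths from $x$ connect $j_1$ with $j_3$, and shortest paths from $y$ connect $j_2$ with $j_4$. By planarity, the path from $x$ to some $j\in\{j_1,j_3\}$ meets the path from $y$ to some $j'\in\{j_2,j_4\}$. Exchanging their tails gives $g(j')\le g(j)$. ∎

Fix a hub-convex color $X$. For a real vector $z\ge0$ with sum $n$, let $W(z)$ be the least cost of shipping one unit from each node of $X$ so that hub $j$ receives $z_j$. By duality, $W$ is a maximum of finitely many affine functions, so it is convex and continuous. If $z$ is integral, the minimum is attained by an integral shipment.

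Write $W_t$ for the function belonging to $X_t$. The relaxation then asks for the minimum of $\sum_tW_t(z)$ subject to $z\le u$. We need a way of rounding $z$ that suits all the colors at once.

**2.2. The rounding lemmas.** A *slot list* is a nondecreasing sequence of hubs, and its entries are called slots. If $S$ has length $dn$, let $A(S)$ be the least cost of distributing its slots among the nodes of $X$, with $d$ slots going to each node.

LEMMA 2.2. *Let $S$ have length $dn$ with $d$ even. Let $S'$ and $S''$ be its odd-numbered and even-numbered slots. Then $A(S)\ge A(S')+A(S'')$.*

We defer the proof to section 2.3. For $0\le\theta<1$, define

$$z^\theta_j=\lfloor G_j+\theta\rfloor-\lfloor G_{j-1}+\theta\rfloor,\qquad\text{where }G_j=z_1+\dots+z_j .$$

The vector $z^\theta$ is integral and has sum $n$, and $\lfloor z_j\rfloor\le z^\theta_j\le\lceil z_j\rceil$. Like the levels of [6], it does not depend on the costs.

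LEMMA 2.3. *For a hub-convex color, $W(z)=\int_0^1W(z^\theta)\,d\theta$.*

*Proof.* Since $\int_0^1z^\theta\,d\theta=z$, convexity gives "$\le$".

The right side is continuous in $z$, because moving every $G_j$ by at most $\delta$ changes $z^\theta$ only for a set of $\theta$ of measure at most $m\delta$. To prove "$\ge$" we may therefore assume that $Dz$ is integral, where $D$ is a power of two.

Let $S$ list each hub $j$ exactly $Dz_j$ times. Then $A(S)=DW(z)$, by integrality of the transportation problem. Number the slots from $1$, and for $0\le\rho<D$ let $S_\rho$ consist of those whose number is congruent to $-\rho$ modulo $D$. Applying Lemma 2.2 in $\log_2D$ rounds gives

$$DW(z)\ge\sum_{\rho=0}^{D-1}A(S_\rho).$$

Among the first $DG_j$ slots, exactly $\lfloor G_j+\rho/D\rfloor$ belong to $S_\rho$. Hence $A(S_\rho)=W(z^\theta)$ for all $\theta\in[\rho/D,(\rho+1)/D)$. Dividing by $D$ finishes the proof. ∎

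*Proof of Main Theorem* 1.4(i). Let $T=\sum_tW_t$, and let $z$ be optimal. Every $z^\theta$ respects the capacities, so $T(z^\theta)\ge T(z)$. By Lemma 2.3, the average of $T(z^\theta)$ equals $T(z)$. Thus $T(z^\theta)=T(z)$ for almost every $\theta$. Since $z^\theta=z^0$ for all small $\theta>0$, the integral vector $z^0$ is optimal. ∎

**2.3. Proof of Lemma 2.2.** Place the slots in order at distinct points of a circle. Given a distribution, pair up the $d$ slots of each node, and draw each pair as a chord *owned* by that node. Among all minimum-cost distributions and all such pairings, choose one whose chords have least total Euclidean length.

*Claim.* No two chords cross.

Suppose that $s_1,s_2,s_3,s_4$ are in circular order, that $x$ owns $s_1s_3$, and that $y$ owns $s_2s_4$. We allow $x=y$. Regard $g=c(x,\cdot)-c(y,\cdot)$ as a function on slots.

Assume first that $\max\{g(s_1),g(s_3)\}<\min\{g(s_2),g(s_4)\}$. Then neighbors among the four slots belong to different hubs. The slots of each hub are consecutive, so all four hubs are distinct. This contradicts (1.3).

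Hence there are $s\in\{s_1,s_3\}$ and $s'\in\{s_2,s_4\}$ with $g(s)\ge g(s')$. Let the two chords trade the endpoints $s$ and $s'$. The cost changes by $g(s')-g(s)\le0$. The chords were the diagonals of a convex quadrilateral and are now two opposite sides, so their total length has strictly decreased. This contradicts our choice and proves the claim.

By the claim, the slots strictly between the ends of any chord are paired among themselves. Every chord therefore joins an odd-numbered slot to an even-numbered one. So each node holds $d/2$ slots of $S'$ and $d/2$ slots of $S''$. The distribution splits into one for $S'$ and one for $S''$, and the lemma follows. ∎

## 3. The algorithms.

**3.1. General costs.** A linear program whose constraint matrix has entries $0,\pm1$ can be solved with a number of arithmetic operations polynomial in its dimensions. This is due to Tardos [23]; see [9] for real data. The following algorithm therefore proves Main Theorem 1.4(ii).

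ALGORITHM 3.1. *Star matching for hub-convex colors.*

```
solve (1.1), obtaining z
round the partial sums of z down, obtaining z⁰
for each color
    assign its nodes optimally, z⁰[j] of them to hub j
group the nodes at each hub into stars
```

**3.2. Planar networks.** For Main Theorem 1.6(i) we use the following result.

THEOREM 3.2 (van den Brand et al. [5]). *In a directed graph with $M$ arcs whose demands, capacities, and costs are integers of polynomial magnitude, a minimum-cost flow can be computed deterministically in time $M^{1+o(1)}$.*

This also applies to uncapacitated problems that have an optimum, since the sum of the absolute demands can serve as the capacity.

We may assume $m\ge2$. We may also assume that all lengths are positive. Indeed, the paths of a star matching have at most $E^2$ arcs in total, so replacing each length $\lambda$ by $(E^2+1)\lambda+1$ only breaks ties.

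Let $H_t$ be the network of color $t$. Add a sink outside its disk, with a zero-length arc from every hub. The relaxation asks for a nonnegative flow in each network, carrying one unit from every node to the sink. All $k$ flows must put the same amount $z_j\le u_j$ on the sink arc of hub $j$.

We describe these flows by face potentials, as in [15]. Using a spanning tree of $H_t$, send all $n$ units to hub $m$ and from there to the sink. This gives an integral, possibly negative, flow $\varphi_0$ with $|\varphi_0|\le n$. Every flow with the same supplies differs from $\varphi_0$ by a circulation. It can therefore be written as

$$\varphi(e)=\varphi_0(e)+h(e^+)-h(e^-),$$

where $e^+$ and $e^-$ are the faces on the two sides of $e$, and $h$ is unique up to an additive constant.

Let $F_j$ be the face between the sink arcs of hubs $j$ and $j+1$, with $F_m=F_0$. These $m$ faces are distinct because $H_t$ is connected. With the sides suitably named,

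$$z_j=h(F_j)-h(F_{j-1})\quad(j<m),\qquad z_m=n+h(F_0)-h(F_{m-1}).$$

So the $k$ flows have the same $z$ exactly when their potentials can be chosen to agree on $F_0,\dots,F_{m-1}$. We use a single variable $h(F_j)$ for all $k$ copies of $F_j$.

The conditions $\varphi\ge0$ and $z\le u$ now bound differences of two variables. Up to a constant in the objective, the relaxation becomes

$$\text{minimize }\sum_Fb_F\,h(F)\quad\text{subject to}\quad h(F')-h(F)\le\delta_a\ \text{ for each }a=(F,F')\in\mathcal A. \tag{3.1}$$

Here $|\mathcal A|=O(E)$, the data are integers of polynomial magnitude, and $\sum_Fb_F=0$.

The dual of (3.1) is an uncapacitated minimum-cost flow problem with arcs $\mathcal A$, costs $\delta$, and supplies $b$. It has an optimum because the relaxation does, and we solve it by Theorem 3.2. Its residual graph has no negative cycle.

Join a new source to every face by a zero-length arc, and let $h(F)$ be the residual distance from the source to $F$. Then $h$ is integral, is feasible for (3.1), and satisfies complementary slackness, so it is optimal. To compute it, apply Theorem 3.2 again, sending one unit from the source to every face. Every arc used by this flow lies on a shortest path, so a traversal of these arcs gives the distances.

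We now have an optimal integral flow in each $H_t$. It is acyclic because the lengths are positive. Process the vertices in topological order. At each vertex, concatenate the lists of nodes that start or arrive there, and split the result among the outgoing arcs according to their flows. With balanced trees this takes $O(E\log E)$ time in all, and it assigns every node to a hub. This proves Main Theorem 1.6(i). ∎

**3.3. Networks for tours.** The rest of Main Theorem 1.6 follows once we have networks whose distances are twice the costs. Edges below may be traversed in both directions, and hubs at the same site are merged.

*Metric tours.* Networks of quadratic size are due to Chang and Ophelders [8]; we include a short verification. Keep only the at most $N$ occupied sites. The vertices are the intervals $[i,j]$ of sites, with $[i,j]$ adjacent to $[i,j+1]$ and $[i-1,j]$. This is half of a square grid, and the sites $[i,i]$ lie in order on its boundary. Put

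$$e[i,j]=d(i,j)-d(1,i)-d(1,j).$$

By (1.4), applied with first site $1$, the function $e$ is nondecreasing under inclusion. Give the edge between $I\subset I'$ the length $e(I')-e(I)$. The path from $[i,i]$ up to $[i,j]$ and down to $[j,j]$ then has length $2d(i,j)$.

To see that no path is shorter, fix a site $r$. Let $\hat I$ be the least interval containing $I$ and $r$, and put $\Phi(I)=2e(\hat I)-e(I)$. For an edge $I\subset I'$, either $\hat I'=\hat I$, or both intervals gain the same site at the same end. In both cases, monotonicity and (1.4) give

$$0\le e(\hat I')-e(\hat I)\le e(I')-e(I).$$

So $\Phi$ changes along each edge by at most its length. Since $\Phi[s,s]-\Phi[r,r]=2d(r,s)$, the distances are correct. This proves part (ii).

*Lines and circles.* Write $f(x)=\min_\ell(a_\ell+b_\ell x)$. After discarding dominated terms, we have $0=a_1\le\dots\le a_q$ and $b_1\ge\dots\ge b_q\ge0$. Take $q$ parallel copies of the line, or concentric copies of the circle, with the nodes and hubs on the outermost copy, numbered $1$.

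On copy $\ell$, travel costs $2b_\ell$ per unit. At each occupied position, join copies $\ell$ and $\ell+1$ by an edge of length $a_{\ell+1}-a_\ell$. Between positions at distance $x$, the shortest route whose deepest copy is $\ell$ has length $2(a_\ell+b_\ell x)$. This proves part (iii).

Finally, let $f$ be general and not identically zero. Scale it so that $f(1)=1$, and let $\Delta\ge1$ bound the distances. Interpolate $f$ linearly between $0$ and the points $\min\{\lceil(1+\epsilon)^i\rceil,\Delta\}$, $i\ge0$. The interpolant has $O(\epsilon^{-1}\log(2\Delta))$ pieces, and by concavity it lies between $f/(1+\epsilon)$ and $f$ at the integers up to $\Delta$.

Round its coefficients up to multiples of $1/\lceil\Delta/\epsilon\rceil$. This adds nothing at $0$, and at most $2\epsilon\le2\epsilon f(x)$ for $1\le x\le\Delta$. Clearing denominators and applying part (iii) gives the ratio $1+O(\epsilon)$, and we rescale $\epsilon$. ∎

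## 4. Limits of the method.

*Proof of Main Theorem* 1.5. Let $x,y$ be the two nodes, and let $g=c(x,\cdot)-c(y,\cdot)$ violate (1.3) at $j_1,\dots,j_4$. Write $g_i=g(j_i)$. Give these four hubs capacity $1$ and all others capacity $0$.

For an arc $S$ of hubs and a large number $K$, define a color with two nodes. The first costs $0$ on $S$ and $K$ elsewhere, and the second costs $K$ on $S$ and $0$ elsewhere. Placing the first inside $S$ and the second inside the complementary arc gives a quasi-convex tour. For this color,

$$W(z)=K\,\Bigl|\sum_{j\in S}z_j-1\Bigr|.$$

Use one such color for the arc from $j_1$ to $j_2$ and one for the arc from $j_2$ to $j_3$.

To both nodes of one new color add the cost $-c(y,j)-\lambda_j$ at hub $j$. Here $\lambda_{j_1}=\min\{g_1,g_3\}$, $\lambda_{j_2}=\min\{g_2,g_4\}$, and $\lambda_j=0$ otherwise. This does not affect (1.2).

The best star matching on $\{j_1,j_3\}$ now costs $0$, and so does the best on $\{j_2,j_4\}$. Every other pair of hubs incurs a term $K$, so its cost is positive for large $K$.

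On the other hand, put $z=\frac12$ on the four hubs. Split $x$ between $j_1$ and $j_3$, and split $y$ between $j_2$ and $j_4$. The total cost is

$$\tfrac12\bigl(\max\{g_1,g_3\}-\min\{g_2,g_4\}\bigr)<0.\qquad∎$$

It also matters that the groups are charged as stars.

PROPOSITION 4.1. *Given $n$ points in each of three colors on a line and a nondecreasing concave $f$, it is NP-hard to partition them into three-colored triples of least total cost, where a triple pays $f$ of each of its three distances.*

*Proof.* Numerical three-dimensional matching is NP-complete [13]. It asks whether three lists of positive integers can be arranged into triples with equal sums. Let $M$ exceed all the integers, and shift the three lists by $0$, $M$, and $2M$. Let $f(x)=6Mx-x^2$ on $[0,3M]$, constant thereafter. A triple $x<y<z$ costs

$$12M(z-x)-3(x^2+y^2+z^2)+(x+y+z)^2.$$

The totals of the first two terms do not depend on the partition. The total of the last term attains its Cauchy–Schwarz lower bound exactly when all the sums are equal. ∎

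The next result explains why a flow algorithm appears in section 3.

PROPOSITION 4.2. *Finding a minimum cut between two vertices $s,s'$ of a connected undirected graph with $M$ nonnegatively weighted edges reduces, in $O(M\log M)$ time, to star matching with six colors whose planar networks are trees.*

*Proof.* We first subdivide the edges and order the vertices so that the edges fall into five crossing-free classes (compare [11]). Each piece of an edge keeps the weight of that edge. Number the edges in binary.

Block $0$ lists each original vertex, followed by one new vertex for each of its half-edges. These are joined to it by edges of class $5$. For $1\le i\le\lceil\log_2M\rceil$, block $i$ has a new vertex for each half-edge, joined to its counterpart in block $i-1$. Its order is obtained from that of block $i-1$ by a stable sort on the $i$th lowest bit.

Write the blocks one after another, alternately forward and backward. Edges between blocks $i-1$ and $i$ with the same $i$th bit are then nested, so that bit and the parity of $i$ define four crossing-free classes. In the last block the two halves of each edge are adjacent, and we join them in class $5$.

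Now number the vertices $0,\dots,m-1$ around a circle. Put hub $j$ between vertices $j-1$ and $j$, modulo $m$, and let $n=m$ and $u_j=n$. The chords of one class divide the disk into regions that form a tree. Use this tree, with the weights as lengths and the hubs attached at length zero, as the network of a color having one node at each hub.

With $h_a=G_a-a$, a chord $ab$ of weight $w$ contributes $w|h_a-h_b|$ to the cost. The sixth color has the single chord $ss'$, of very large weight, and one of its nodes is moved across that chord. This forces $h_{s'}-h_s=1$.

For any such integral $h$, the set $\{a:h_a>h_s\}$ defines a cut of weight at most $\sum w|h_a-h_b|$. Conversely, the indicator of any cut, shifted so that $h_0=0$, is feasible, since it gives $z_j\in\{0,1,2\}$. ∎

## 5. Applications to consensus strings.

Fix a nondecreasing concave $f$ with $f(0)=0$. For strings $v,w$ of length $L$, the distance $\sigma(v,w)$ of [6] is the least cost of a bijection between their positions. Pairing $i$ with $j$ costs $f(|i-j|)$ if the letters agree, and $f(L)$ otherwise. A *consensus* of a list $v_1,\dots,v_k$, repetitions allowed, is a string $w$ of length $L$ over the given alphabet that minimizes $\sum_t\sigma(v_t,w)$. For edit distance, the corresponding problem is NP-hard even with two letters [19].

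THEOREM 5.1.

(i) *Over two letters, a consensus can be found with a number of arithmetic operations polynomial in $k$ and $L$. The time is $(kL^2)^{1+o(1)}$ if $f(1),\dots,f(L)$ are integers of polynomial magnitude.*

(ii) *Over three letters, with $f(x)=\sqrt x$, finding a consensus is NP-hard.*

As observed in [6], $\sigma$ is a sum of terms $\sigma_\alpha$, one for each letter $\alpha$. Here $\sigma_\alpha$ is the least cost of a partial matching between the occurrences of $\alpha$ in the two strings, where each unmatched occurrence pays $f(L)/2$.

Put $d(i,j)=f(|i-j|)$, and add a site $0$ at distance $f(L)/2$ from every position. The sites $0,\dots,L$ form a metric tour; the inequalities involving $0$ hold because $f$ is nondecreasing. Let $P_\alpha(v)$ consist of the positions of $\alpha$ in $v$, padded to size $L$ with copies of $0$. It never helps to leave an occurrence unmatched in both strings. Hence $\sigma_\alpha(v,w)$ is the least cost of a perfect matching between $P_\alpha(v)$ and $P_\alpha(w)$.

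Call an occurrence *exposed* if the other string has a different letter in that position. By the triangle inequality, all other occurrences may be matched in place. So $\sigma_\alpha$ can be computed from the exposed occurrences alone.

*Proof of* (i). The exposed $a$'s of either string occupy the same positions as the exposed $b$'s of the other. Thus $\sigma=2\sigma_a$. Take the sites as hubs, with $u_0=L$ and $u_j=1$ otherwise, and let color $t$ be $P_a(v_t)$. The feasible integral vectors $z$ are exactly the multisets $P_a(w)$. Main Theorems 1.4 and 1.6(ii) now apply, after doubling $d$ to make it integral. ∎

*Proof of* (ii). We reduce from maximum independent set in a graph on $1,\dots,\nu$. Let $Z=20(\nu+1)$ and $L=13Z$. Vertex $i$ has three *switches*, each a pair of positions with two assigned letters:

| switch | positions | letters |
|---|---|---|
| $C_i$ | $20i,\ 20i+2$ | $c,a$ |
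| $A_i$ | $4Z+20i,\ 4Z+20i+2$ | $a,b$ |
| $B_i$ | $12Z+20i,\ 12Z+20i+2$ | $b,c$ |

A string is *admissible* if each switch holds its two letters in some order, and the remaining positions hold $b$ up to position $7Z$ and $a$ thereafter. For an admissible string, let $s_\alpha(S)$ be $0$ or $1$ according as $\alpha$ is on the left or right in switch $S$.

Fix an admissible $v$ with $s_a(A_i)=1$ for all $i$. Let $\bar v$ be obtained by reversing every switch.

*Claim* (i). Suppose two exposed occurrences of a letter, one in each string, are at distance $2$, and all its other exposed occurrences are at least $18$ away from them. Then the two may be matched to each other.

If they have other partners, at distances $d_1,d_2\ge18$, rematch using

$$\sqrt2+\sqrt{d_1+d_2+2}\le\sqrt{d_1}+\sqrt{d_2}.$$

This holds at $d_1=d_2=18$, and the margin grows with $d_1$ and $d_2$. If just one of the two is unmatched, pair them and leave the former partner unmatched. If both are unmatched, pairing them also lowers the cost. This proves the claim.

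In particular, the distance between two admissible strings is $2\sqrt2$ times the number of switches at which they differ.

*Claim* (ii). The sum $\sigma(v,w)+\sigma(w,\bar v)$ equals $6\sqrt2\,\nu$ if $w$ is admissible, and exceeds $6\sqrt2\,\nu+\frac14$ otherwise.

The first statement follows from Claim (i). For the second, let $\pi_\alpha$ be $\sqrt2/2$ at the switch positions where $v$ has $\alpha$, and $-\sqrt2/2$ at those where $\bar v$ has $\alpha$. Let it be $0$ at all other sites.

The slack $d(x,y)-\pi_\alpha(x)+\pi_\alpha(y)$ is zero if $x=y$. It is also zero if $x$ and $y$ are the positions of $\alpha$ in $v$ and in $\bar v$ within one switch. In every other case it is at least $1-\sqrt2/2>\frac14$.

Sum the slacks over optimal matchings from $P_\alpha(v)$ to $P_\alpha(w)$ and from $P_\alpha(w)$ to $P_\alpha(\bar v)$, for all $\alpha$. The result is $\sigma(v,w)+\sigma(w,\bar v)-6\sqrt2\,\nu$. If this is at most $\frac14$, every letter of $v$ stays in place or moves within its switch. Then $w$ is admissible.

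*Claim* (iii). Let $S$ and $T$ be switches of different types, with $S$ to the left of $T$, and let $\alpha$ be their common letter. There are two strings whose total distance to an admissible $w$ equals a constant if $s_\alpha(T)\le s_\alpha(S)$ in $w$, and exceeds that constant by at least $2/L$ otherwise.

Let $y$ be the midpoint between the right position of $S$ and the left position of $T$, at distance $D$ from each. It is an integer. It lies in $(2Z,3Z)$, $(6Z,7Z)$, or $(8Z,9Z)$ according as $\alpha$ is $a$, $c$, or $b$. So it is at least $Z$ away from all switches, and admissible strings do not have $\alpha$ there.

Modify $v$ by writing $\alpha$ at $y$, and by replacing the $\alpha$ in each of $S$ and $T$ with the letter not assigned to that switch. Modify $\bar v$ in the same way. When either modified string is compared with an admissible $w$, the exposed occurrences are of three kinds.

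- There are pairs as in Claim (i) at the switches where $w$ differs from the unmodified string. Such a switch has one pair if it is $S$ or $T$, and two otherwise. Each switch of $w$ differs from exactly one of $v,\bar v$, so the total cost over both strings is constant.
- There are the two replacement letters, and the letter of $w$ at $y$. None of these is $\alpha$, and their positions do not depend on $w$, so their cost is constant.
- There are the $\alpha$ at $y$, and the $\alpha$'s of $w$ in $S$ and $T$. The first is matched to the nearer of the other two, and the farther stays unmatched. The distance is $D$, unless $s_\alpha(S)=0$ and $s_\alpha(T)=1$, when it is $D+2$.

Since $2(\sqrt{D+2}-\sqrt D)\ge2/L$, the claim follows.

We now assemble the list of strings. For an admissible $w$, write $x_i=s_a(A_i)$.

First include $v$, and the string obtained from $v$ by reversing all $B$ and $C$ switches. Together they contribute a constant minus $4\sqrt2\sum_ix_i$.

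Next include $3\nu L$ copies of the two strings from Claim (iii) for every pair $(A_i,B_i)$ and $(C_i,B_i)$, and for $(C_i,A_j)$ whenever $ij$ is an edge. These pairs impose the inequalities

$$x_j\le s_a(C_i)\le s_b(B_i)\le1-x_i, \tag{5.1}$$

and each violation costs at least $6\nu>4\sqrt2\,\nu$.

Finally, if $Q$ strings have been included so far, add $4QL^2$ copies of both $v$ and $\bar v$. The list has polynomial size.

Every distance is at most $L^2$, so by Claim (ii) every consensus is admissible. The inequalities (5.1) imply that $\{i:x_i=1\}$ is independent. Conversely, every independent set satisfies them with $s_a(C_i)=s_b(B_i)=1-x_i$. A consensus therefore satisfies (5.1) and maximizes $\sum_ix_i$, so it gives a maximum independent set. ∎
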